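# The Price of Interpolating the Centroid

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process classifier can be summarised by a kernel interpolator in two ways: fit the $\pm1$ labels, or fit the posterior centre-of-mass. The second is within a constant factor of Bayes optimal. This paper asks how many extra examples the first needs, when the data really come from the Gaussian process and the interpolating kernel may be chosen freely. At fixed accuracy, and up to a factor of four in risk, the overhead is polynomial for every Gaussian process and input distribution. But the degree of the polynomial must grow with the accuracy. For the covariance $1+x^Tx'$ and uniform inputs on the sphere in $\mathbb R^d$, the centre-of-mass reaches risk $\varepsilon$ from $O(d/\varepsilon)$ examples, while the best possible kernel for the $\pm1$ labels needs $d^{\Theta(\log 1/\varepsilon)}$. Standard kernels, including those of deep relu networks, need an exponent of at least $(1-o(1))/(4\pi\varepsilon)$.

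## 1 Introduction

Bernstein, Farhang and Yue (2021) view kernel interpolation as a *Bayes point machine* (BPM): one classifier that stands in for the majority vote of a Gaussian process (GP) posterior. Their argument leads to an interpolator with unusual labels. For tractability they also use the ordinary binary labels, and they suggest that this may cost some accuracy. This paper measures that cost, and asks whether a change of kernel can recover it.

### 1.1 Two Interpolators

Draw a **teacher** $f\sim\mathrm{GP}(0,k)$. Independently, draw training inputs $X=\{x_1,\dots,x_n\}$ and a test input $x$ iid from a distribution $\mathcal D$. Labels are $y(x)=\operatorname{sign}f(x)$, with $\operatorname{sign}0=1$, and $Y$ is the vector of training labels. The **risk** of a classifier is its probability of error over all these draws. The smallest possible risk is that of the posterior majority vote, written $\varepsilon_{\rm Bayes}(n)$.

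The **centre-of-mass interpolator**, with risk $\varepsilon_{\rm com}(n)$, predicts
$$\operatorname{sign}\big[K_{xX}K_{XX}^{-1}Y_{\rm com}\big],\qquad Y_{\rm com}:=\mathbb E[f(X)\mid X,Y].$$
The **centroidal interpolator** with kernel $g$, with risk $\varepsilon_g(n)$, predicts
$$\operatorname{sign}\big[G_{xX}G_{XX}^{-1}Y\big].$$
Here $K$ and $G$ denote Gram matrices and vectors of $k$ and $g$, and singular matrices are pseudo-inverted. The kernel $g$ need not equal $k$.

### 1.2 Kernels vs. Labels

Whatever the kernel, the centroidal interpolator is a **weighted vote**
$$\operatorname{sign}\Big[a_0+\sum_{i=1}^n a_iy_i\Big],$$
whose weights may depend on $x$, on $X$ and on independent randomness, but not on $Y$. Write $\varepsilon_{\rm vote}(n)$ for the infimum of the risk over weighted votes. In contrast, $Y_{\rm com}$ is a nonlinear function of $Y$. So the question is: *can a better kernel do the work of better labels?*

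The main test case is the **affine teacher**: $f(x)=b+w^Tx$, with $(b,w)$ standard normal and $x$ uniform on the unit sphere in $\mathbb R^d$. Its covariance is $1+x^Tx'$.

### 1.3 Contributions

Define the **degree budget**
$$\ell:=\frac{\log n}{\log(d/\log n)},$$
which is about $\alpha$ when $n=d^\alpha$. On the positive side, the paper shows that:

- **§3** For every GP and input distribution, interpolating $(m/\eta)^{O(1/\eta^2)}$ binary labels with the arcsine of the teacher's kernel gives risk at most $4\varepsilon_{\rm Bayes}(m)+\eta$.

The main result is a pair of matching bounds, valid for all $d\le n\le e^{cd}$:

- **§4** Every weighted vote has risk at least $e^{-O(\ell)}$. This holds for the affine teacher, and for every non-constant dot-product GP on the sphere with a positive constant term.
- **§5** For the affine teacher, some kernel attains risk $O(e^{-c\ell})$.

Finally, for the kernels in common use:

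- **§6** At $n=d^\alpha$ with $\alpha$ not an integer, the limiting risk on the affine teacher is at least $(1-o(1))/(4\pi\alpha)$ as $\alpha\to\infty$.

For the affine teacher in high dimension, the results give:

| Labels | Kernel | Examples for risk $\varepsilon$ |
|---|---|---|
| centre-of-mass | the teacher's | $O(d/\varepsilon)$ |
| $\pm1$ | best possible | $d^{\Theta(\log 1/\varepsilon)}$ |
| $\pm1$ | Gaussian, deep relu, arcsine | at least $d^{(1-o(1))/(4\pi\varepsilon)}$, in the sense of §6 |

## 2 Related Work

**Bayes point machines.** The centre-of-mass of version space was studied by Watkin (1993) and Herbrich et al. (2001). Gilad-Bachrach et al. (2004) compared it to the Bayes classifier using the mean voter theorem of Caplin and Nalebuff (1991). Bernstein et al. (2021) derived PAC-Bayes bounds for both interpolators in §1.1, with $g=k$. These are upper bounds, so they do not separate the two.

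**Least squares for classification.** Square loss is often competitive in practice (Hui and Belkin, 2021). For a linear teacher *without* an offset, the Hebb and pseudo-inverse rules have risk of order $\sqrt{d/n}$ when $n\gg d$ (Vallet, 1989; Opper et al., 1990). The overhead there is only quadratic. An offset changes it to quasi-polynomial.

**Lower bounds under square loss.** Linear estimators can be suboptimal in regression (Donoho and Johnstone, 1998). On the sphere, kernel regression fits only a low-degree projection of its target (Ghorbani et al., 2021; Mei et al., 2022), and §6 builds on this. Such bounds do not transfer automatically to classification, since a poor regressor can have the right sign (Muthukumar et al., 2021; McRae et al., 2022).

**Lower bounds under zero–one loss.** Dimension arguments (Kamath et al., 2020) apply to all kernels, but give nothing beyond $d+1$ for the affine teacher. Daniely et al. (2014) limit kernel methods on adversarial noisy distributions. The closest result in spirit is that of Daniely and Feldman (2019): distribution-free learning of halfspaces needs exponentially many statistical queries if the label-dependent queries are non-adaptive. The present lower bound uses uniform inputs, no noise and a known prior. To the author's knowledge, no superpolynomial bound for arbitrary weighted votes has appeared in that setting.

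## 3 Interpolation Can Always Catch Up

> *How many extra examples buy a Bayes point?*

This section records the centre-of-mass benchmark, then shows that binary labels can approach it at polynomial cost.

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. Let $\varphi$ be the standard normal density and $h_j$ the orthonormal Hermite polynomials. Let $\Pi_j$ project a function of Gaussian variables onto Hermite degree $j$. With $\Psi(\beta):=2\int_0^\beta\varphi$, integration by parts gives
$$\operatorname{sign}(\beta+t)=\sum_{j\ge0}c_j(\beta)h_j(t),\qquad c_j:=\frac{\Psi^{(j)}}{\sqrt{j!}},\qquad \Psi^{(j+1)}=2(-1)^j\sqrt{j!}\,h_j\varphi.\tag{1}$$

The benchmark is essentially due to Gilad-Bachrach et al. (2004).

**Lemma 1 (Centre-of-mass benchmark).** *For every GP, $\varepsilon_{\rm com}\le(e-1)\,\varepsilon_{\rm Bayes}$. For the affine teacher, $\varepsilon_{\rm com}(n)\le Cd/n$.*

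*Proof.* The posterior law of $f(x)$ is log-concave with mean $K_{xX}K_{XX}^{-1}Y_{\rm com}$. Such a law has mass at least $1/e$ on each closed side of its mean (Caplin and Nalebuff, 1991). So the predicted label has posterior probability $p\ge1/e$, and $1-p\le(e-1)\min(p,1-p)$. Halfspaces have VC dimension $d+1$, so some learner has risk at most $Cd/n$ (Haussler et al., 1994). ∎

Rescaling $f(x)$ by a positive factor does not change labels. So assume that $k(x,x')=\langle\xi(x),\xi(x')\rangle$ for a measurable map $\xi$ into the unit sphere of a separable Hilbert space. Regard each label $y(x)$ as a unit vector in the $L^2$ space of the teacher.

**Lemma 2 (Learnable labels lie near a subspace).** *For all integers $m,r,J\ge1$, there is a subspace $\mathcal V$ of dimension at most $(r+1)^J$ with*
$$\mathbb E_x\operatorname{dist}(y(x),\mathcal V)^2\le4\varepsilon_{\rm Bayes}(m)+4(m/\sqrt r)^{1/4}+CJ^{-1/2}.$$

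*Proof.* Write $\xi=u+v$, where $u$ is the projection onto the top $r$ eigenvectors of $\mathbb E[\xi\otimes\xi]$. This operator has unit trace, so $\mathbb E\langle v(x),v(x')\rangle^2\le1/r$ for independent $x,x'$. Correspondingly, $f(x)=w^Tu(x)+f_v(x)$, where $w$ is standard normal of dimension at most $r$ and is independent of $f_v$.

Fix $m$ training inputs, and let $I(x)$ be the mutual information between $f_v(x)$ and $Y$ given $w$. The entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009) states that, for vectors $v_1,\dots,v_N$ with Gram matrix $\Gamma$ and any law $\nu$,
$$\sum_i\|v_i\|^2\,\mathrm{KL}\big(\nu_i\,\|\,\mathcal N(0,1)\big)\le\|\Gamma\|_{\rm op}\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\mathbb I)\big),$$
where $\nu_i$ is the marginal of $\nu$ in the direction of $v_i$.

Take $v_i=v(x_i')$ for $N$ fresh inputs. Let $\nu$ be the law, given $(w,Y)$, of the Gaussian vector that generates $f_v$ on their span. The divergence on the right averages to at most $m\log2$, since $Y$ has $m$ bits. Also $\mathbb E\|\Gamma\|_{\rm op}\le\mathbb E\|\Gamma\|_F\le\sqrt{N+N^2/r}$. Dividing by $N$ and letting $N\to\infty$ gives
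$$\mathbb E_x\big[\|v(x)\|^2I(x)\big]\le m/\sqrt r.$$

Let $e_0(x)$ and $e_1(x)$ be the least error probabilities for predicting $y(x)$ from $w$ and from $(w,Y)$ respectively. Then $e_0=\frac1\pi\arcsin\|v\|\le\|v\|$, while Pinsker's inequality gives $e_0-e_1\le\sqrt I$. Hence $e_0-e_1\le(\|v\|^2I)^{1/4}$. The average of $e_1$ is at most $\varepsilon_{\rm Bayes}(m)$, so
$$\mathbb E e_0\le\varepsilon_{\rm Bayes}(m)+(m/\sqrt r)^{1/4}.$$

Put $\bar y:=\mathbb E[y(x)\mid w]$, so that $\mathbb E(y-\bar y)^2=\mathbb E(1-\bar y^2)\le4\mathbb Ee_0$. As in Kalai et al. (2008), take $\mathcal V$ to be the polynomials in $w$ of degree at most $J$. Then
$$\operatorname{dist}(y,\mathcal V)^2=\|y-\bar y\|^2+\|\Pi_{>J}\bar y\|^2.$$
Conditioning on $w$ commutes with $\Pi_{>J}$, so the last term is at most $\sum_{j>J}c_j(0)^2\le CJ^{-1/2}$. ∎

**Theorem 1 (Polynomial overhead).** *Let $g=\frac2\pi\arcsin k$. For every input distribution, $m\ge1$ and $0<\eta\le\frac12$,*
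$$n\ge(m/\eta)^{C/\eta^2}\quad\Longrightarrow\quad\varepsilon_g(n)\le4\varepsilon_{\rm Bayes}(m)+\eta.$$

*Proof.* By Sheppard's formula, $g(x,x')=\mathbb E[y(x)y(x')]$. So the interpolator at $x$ is the orthogonal projection of $y(x)$ onto the span of the training labels. A mistake forces a residual of size at least one. The error probability is therefore at most the squared distance to that span.

The rest is a standard leverage argument (see Mourtada and Rosasco, 2022). Let $G$ be the Gram matrix of all $n+1$ points, and $\delta_i\le1$ the distance of the $i$th label from the span of the others. For $\lambda>0$, a Schur complement gives $[G(G+\lambda)^{-1}]_{ii}\ge\delta_i^2/(1+\lambda)$. The Eckart–Young theorem gives
$$\operatorname{tr}G(G+\lambda)^{-1}\le\dim\mathcal V+\lambda^{-1}\sum_i\operatorname{dist}(y_i,\mathcal V)^2.$$
By exchangeability, and since each distance is at most one,
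$$\varepsilon_g(n)\le\frac{(1+\lambda)\dim\mathcal V}{n+1}+\frac1\lambda+\mathbb E_x\operatorname{dist}(y(x),\mathcal V)^2.$$
Take $\lambda=4/\eta$, and apply Lemma 2 with $r=\lceil m^2(16/\eta)^8\rceil$ and $J=\lceil C/\eta^2\rceil$. ∎

## 4 No Kernel Catches Up Quickly

This section proves the lower bound. An accurate vote must change sign when the teacher's output at the test point does. The proof shows that, with appreciable probability, the vote is far from zero at that moment and is changing too slowly to get there.

### 4.1 Standing on the Decision Boundary

Fix unit vectors $\xi_0,\dots,\xi_n$ whose pairwise inner products are at most $\rho\le2^{-12}$ in absolute value. Let $y_i=\operatorname{sign}(b+w^T\xi_i)$, with independent $b\sim\mathcal N(0,\sigma^2)$ and $w\sim\mathcal N(0,\mathbb I)$. Index $0$ is the test point. Set
$$J:=\Big\lceil\frac{4\log 2n}{\log(1/\rho)}\Big\rceil,\qquad\text{so that}\qquad(64\rho)^J\le(2n)^{-2}.\tag{2}$$

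Write $w=t\xi_0+z$ with $z\perp\xi_0$, and let $\mu:=b+t$ be the test output. For $i\ge1$, define
$$s_i:=\xi_0^T\xi_i,\qquad q_i:=\frac{s_i}{1-s_i},\qquad p_i:=\frac{\xi_i-s_i\xi_0}{1-s_i},\qquad u_i:=\frac{p_i}{\|p_i\|}.$$
Then $|q_i|\le2\rho$, $\frac12\le\|p_i\|\le2$, and $|u_i^Tu_{i'}|\le2\rho$ for $i\ne i'$. In these coordinates $y_0=\operatorname{sign}\mu$, and the sum $\sum_{i\ge1}a_iy_i$ equals
$$F_\mu(b):=\sum_{i=1}^na_i\operatorname{sign}(b+\mu q_i+z^Tp_i).$$
In this section, function norms and the projections $\Pi_j$ refer to $z$ alone.

The key identity is $\|p_i\|^2=1+2q_i$. It ties a label's sensitivity to $\mu$ to its behaviour at $\mu=0$. The map $\xi_i\mapsto p_i$ is stereographic projection, and the same geometry underlies the inversion of integrals over spheres through a point (Cormack and Quinto, 1980).

**Lemma 3 (Heat expansion).** *Let $T_{jl}:=\sum_ia_iq_i^l\|p_i\|^jh_j(z^Tu_i)$, and let $\partial=\partial/\partial b$. Then*
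$$\Pi_jF_\mu(b)=\sum_{l\ge0}\frac{\partial^{j+l}(\partial+\mu)^l\Psi(b)}{\sqrt{j!}\;l!}\,T_{jl}.$$

*Proof.* Let $U(q,b):=\Psi\big((b+\mu q)/\sqrt{1+2q}\big)$. By (1) and the key identity,
$$\Pi_jy_i=\frac{\|p_i\|^j\,\partial^jU(q_i,b)}{\sqrt{j!}}\,h_j(z^Tu_i).$$
The function $U$ is holomorphic for $|q|<\frac12$. Since $\Psi''(\beta)=-\beta\Psi'(\beta)$, it solves $\partial_qU=(\partial^2+\mu\partial)U$. So its Taylor series in $q$ is $\sum_lq^l(\partial^2+\mu\partial)^l\Psi(b)/l!$. ∎

Lemma 3 will control the low degrees. At high degrees, distinct labels are almost independent.

**Lemma 4 (High degrees decorrelate).** *Let $\psi_i$ be a function of $z^Tu_i$ with $\Pi_{\le J}\psi_i=0$. Let $W$ be a function of at most three other variables $z^Tu_{i'}$. Then*
$$|\mathbb E\psi_iW|\le(2n)^{-2}\|\psi_i\|_2\|W\|_2.$$
*In particular, $\|\sum_i\psi_i\|_2^2$ lies between $\frac12$ and $\frac32$ times $\sum_i\|\psi_i\|_2^2$.*

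*Proof.* The projection of $u_i$ onto the span of the other vectors has squared length at most $3(2\rho)^2/(1-4\rho)\le(4\rho)^2$. By Mehler's formula, conditioning on those variables shrinks the degree-$j$ component of $\psi_i$ by a factor $(4\rho)^j$ or smaller. Now use (2) and Cauchy–Schwarz. The last claim follows by summing the cross terms. ∎

### 4.2 The Vote is Large and Flat

**Lemma 5 (Boundary moments).** *There are absolute constants $C_1,C_2$ with the following property. Let $B=C_1\sqrt J$ and $A=e^{C_2J}$, and draw $b$ uniformly from $[-B,B]$. Every nonzero $a=(a_1,\dots,a_n)$ has a positive rescaling such that, for all $|\mu|\le1$,*
$$\mathbb E(F_\mu-F_0)^2\le A|\mu|,\qquad\mathbb EF_0^4\le A,\qquad\mathbb EF_0^2\ge1/A.$$

*Proof.* Rescale $a$ so that
$$\max\Big\{\|a\|_2,\ \max_{j,l\le J}16^l\|T_{jl}\|_2\Big\}=1.\tag{3}$$
If $j\le J<l$, then $16^l\|T_{jl}\|_2\le\sqrt n\,(64\rho)^l\le1$ by (2). So $\|T_{jl}\|_2\le16^{-l}$ for all $j\le J$ and all $l$.

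Cramér's inequality, $|h_m(b)|\le1.09\,e^{b^2/4}$, gives $|\Psi^{(m)}(b)|\le\sqrt{m!}\,e^{-b^2/4}$ for $m\ge1$. Also $|\Psi|\le1$, and the multinomial theorem gives $\sqrt{(j+2l+1)!}\le2^{j+2l+1}\sqrt{j!}\,l!$. Summing geometric series in Lemma 3 yields, for $j\le J$ and every real $b$,
$$\|\Pi_jF_0\|_2\le2^{j+2},\qquad\|\Pi_j(F_\mu-F_0)\|_2\le2^{j+2}|\mu|,\qquad\|\partial\,\Pi_jF_0\|_2\le2^{j+2}e^{-b^2/4}.\tag{4}$$

*The increment.* Moving from $0$ to $\mu$ flips $y_i$ with probability at most $|\mu q_i|/\|p_i\|\le4\rho|\mu|$. By Lemma 4, $\|\Pi_{>J}(F_\mu-F_0)\|_2^2\le24\rho|\mu|$. The low degrees are covered by (4).

*The fourth moment.* Gaussian hypercontractivity states that $\|P\|_p\le(p-1)^{J/2}\|P\|_2$ for polynomials of degree at most $J$ and $p\ge2$. With (4), it gives $\|\Pi_{\le J}F_0\|_4\le e^{CJ}$. It also shows that $\psi_i:=\Pi_{>J}y_i$ has $\|\psi_i\|_6\le M:=1+5^{J/2}$.

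Now expand $\mathbb E_z(\sum_ia_i\psi_i)^4$. By Lemma 4, the terms in which some index appears exactly once total at most $\|a\|_1^4(2n)^{-2}M^3\le M^3$. The other terms total at most $3M^4$.

*The second moment, first case.* Suppose that $\|a\|_2=1$ in (3), and take the odd $j\in\{J+1,J+2\}$. Since $h_{2m}(0)^2=\binom{2m}m4^{-m}\ge1/(2m+1)$, equation (1) gives $|c_j(0)|\ge\sqrt{2/\pi}/j$. Also $|c_j'|\le\sqrt{j+1}\le j$.

So $|c_j(b/\|p_i\|)|\ge1/(2j)$ whenever $|b|\le1/(8j^2)$. For these $b$, Lemma 4 gives $\|F_0\|_2^2\ge1/(8j^2)$, which suffices.

*The second moment, second case.* Otherwise $\|T_{jl}\|_2=16^{-l}$ for some $j,l\le J$. Put $\Theta(b):=\Pi_jF_0(b)$ and $m:=j+2l\le3J$. By Lemma 3 and (1), the terms of $\Theta'$ are multiples of $h_j\varphi,\ h_{j+2}\varphi,\dots$. Orthogonality isolates one of them:
$$\Big\|\int_{\mathbb R}h_m\Theta'\,\mathrm db\Big\|_2=\frac{2\sqrt{m!}}{\sqrt{j!}\,l!}\,\|T_{jl}\|_2\ge2\cdot16^{-J}.$$

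Cauchy's estimate for the generating function $e^{b\zeta-\zeta^2/2}$ on $|\zeta|=\sqrt m$ gives $|h_m(b)|\le e^{3m+b^2/8}$. So by (4), for $C_1$ large enough,
$$\int_{|b|>B-1}|h_m|\,\|\Theta'\|_2\,\mathrm db\le16^{-J}.$$
Let $\chi$ equal one on $[1-B,B-1]$, vanish outside $[-B,B]$, and be linear in between. Integrating by parts,
$$16^{-J}\le\Big\|\int\chi h_m\Theta'\Big\|_2=\Big\|\int(\chi h_m)'\,\Theta\Big\|_2\le e^{CJ}\int_{-B}^B\|F_0(b)\|_2\,\mathrm db.$$
The last step uses $h_m'=\sqrt m\,h_{m-1}$ and $B^2=C_1^2J$. Cauchy–Schwarz completes the proof. ∎

**Lemma 6 (Every vote errs).** *For all real $a_0,\dots,a_n$,*
$$\mathbb P\Big[y_0\Big(a_0+\sum_{i\ge1}a_iy_i\Big)<0\Big]\ge e^{-C_\sigma J},$$
*provided the weights are not all zero. The constant $C_\sigma$ depends only on $\sigma>0$.*

*Proof.* If $a_1=\dots=a_n=0$, the probability is $\frac12$. Otherwise rescale as in Lemma 5, and first suppose $a_0=0$.

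For uniform $b$, the Paley–Zygmund inequality gives $F_0^2\ge1/(2A)$ with probability at least $1/(4A^3)$. Fix $0<\mu\le1/(32A^5)$. By Markov's inequality, each of the two events $(F_{\pm\mu}-F_0)^2\ge1/(2A)$ has probability at most $1/(16A^3)$.

So with probability at least $1/(8A^3)$, the numbers $F_\mu$ and $F_{-\mu}$ are nonzero and share a sign. The vote is then wrong at $\mu$ or at $-\mu$. The true joint density of $(b,\mu)$ is $\sigma^{-1}\varphi(b/\sigma)\varphi(\mu-b)$, which is at least $e^{-C_\sigma J}$ on $[-B,B]\times[-1,1]$. Integrating over $\mu$ proves the claim.

For general $a_0$, note that $y_0F<0$ implies $y_0(F+a_0)<0$ or $y_0(F-a_0)<0$. Negating $(b,w)$ exchanges these events, so the intercept costs at most a factor of two. ∎

### 4.3 The Lower Bound

**Theorem 2 (No kernel suffices).** *Let the inputs be uniform on the unit sphere in $\mathbb R^d$, and let*
$$k(x,x')=\sigma^2+\sum_{j\ge1}\kappa_j(x^Tx')^j,\qquad\sigma>0,\quad\kappa_j\ge0,\quad\sum_{j\ge1}\kappa_j=1.$$
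*For $2\le d\le n\le e^{cd}$ and every kernel $g$,*
$$\varepsilon_g(n)\ge\varepsilon_{\rm vote}(n)\ge e^{-C_\sigma\ell}.$$

*Proof.* Take $\rho=\sqrt{8\log n/d}$, which is at most $2^{-12}$ for small $c$. A given pair of inputs has $|x^Tx'|>\rho$ with probability at most $2e^{-d\rho^2/2}=2n^{-4}$. So with probability at least $\frac12$, no pair among the $n+1$ inputs does.

On this event, the Gram matrix of $k-\sigma^2$ has unit diagonal and off-diagonal entries bounded by $\rho$. It is therefore the Gram matrix of vectors $\xi_i$ as in §4.1, with $J\le C\ell$. Apply Lemma 6 conditionally on the inputs and the weights. The all-zero vote has risk $\frac12$. ∎

Three remarks follow.

First, take the affine teacher with $n\ge d^2$ and $\log n=o(d)$. Then $\varepsilon_{\rm com}\le Cn^{-1/2}$, while every kernel has $\varepsilon_g\ge n^{-o(1)}$. So no bound $\varepsilon_g\le C\varepsilon_{\rm Bayes}^{\,c}$ can hold, even if $g$ is chosen after seeing the inputs.

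Second, the gap does not need finite rank. Take the Gaussian kernel $k\propto e^{\gamma x^Tx'}$ with fixed $\gamma>0$, and let $\ell\to\infty$ with $\log n=o(d)$. Truncating the teacher at degree $m=\lfloor\ell/4\rfloor$ removes at most a fraction $\gamma^{m+1}/(m+1)!$ of its variance. It changes a label with probability at most the square root of that fraction. Polynomial thresholds of degree $m$ have VC dimension at most $(2ed/m)^m\le\sqrt n$. Empirical risk minimisation and Lemma 1 then give
$$\varepsilon_{\rm com}\le C\sqrt{\gamma^{m+1}/(m+1)!}+Cn^{-1/4}=e^{-\omega(\ell)}.$$
Hence $\varepsilon_{\rm vote}\ge\varepsilon_{\rm com}^{\,o(1)}$ here too.

Third, Lemma 6 holds for any nearly orthogonal design. It also places no bound on the weights, so it covers arbitrarily ill-conditioned kernels.

## 5 The Best Kernel

This section shows that Theorem 2 is tight for the affine teacher. The idea is to average the labels on rings around the test point. A linear functional of the ring averages recovers the test label exactly, but it evaluates them at imaginary radii. Polynomial extrapolation reaches those radii from the available data.

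Assume that $d$ is large, and fix an integer $8\le J\le d$. Write $w=tx+z$ with $z\perp x$, and put $r=\|z\|/\sqrt d$ and $(\tilde b,\tilde t)=(b,t)/r$. Call the teacher **typical** if
$$\tfrac12\le r\le2,\qquad|b|+|t|\le e^{-64}\sqrt J/4,\qquad|b+t|\ge e^{-J/4}.$$
By Gaussian tail and density bounds, this fails with probability at most $Ce^{-cJ}$.

Write a training input as $x'=x\tanh\tau+u\operatorname{sech}\tau$, where $u$ is a uniform unit vector orthogonal to $x$. Its label is $\operatorname{sign}(b\cosh\tau+t\sinh\tau+z^Tu)$. So the **ring average** is
$$R(\tau):=\mathbb E_u\,y(x')=\Psi_d(\tilde b\cosh\tau+\tilde t\sinh\tau).$$
Here $\Psi_d$ is odd, and $\Psi_d'(\beta)=\nu_d(1-\beta^2/d)^{(d-4)/2}$ for $|\beta|<\sqrt d$. The constant $\nu_d$ tends to $\sqrt{2/\pi}$, so it may be assumed to lie in $[\frac12,1]$.

For a typical teacher and complex $|\tau|\le64$, the argument $\beta$ of $\Psi_d$ has $|\beta|\le\sqrt J/2$. So $R$ extends holomorphically to that disc, where
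$$|R(\tau)|\le|\beta|e^{|\beta|^2/2}\le e^{J/4}.\tag{5}$$

**Lemma 7 (Imaginary rings give the exact label).** *Let $\Lambda R:=\frac1{2\pi}\int_{-\pi}^\pi R(i\theta)e^{-i\theta}\,\mathrm d\theta$. For a typical teacher,*
$$\Lambda R=\frac{\tilde b+\tilde t}\pi\int_0^\pi\Psi_d'\Big(\sqrt{\tilde b^2-\tilde t^2}\,\cos\theta\Big)\sin^2\theta\,\mathrm d\theta,$$
*and consequently $y(x)\,\Lambda R\ge e^{-J/2}/8$.*

*Proof.* At $\tau=i\theta$, the argument of $\Psi_d$ is $\frac12[(\tilde b+\tilde t)e^{i\theta}+(\tilde b-\tilde t)e^{-i\theta}]$. If $\Psi_d$ is replaced by the monomial $\beta^{2m+1}$, both sides of the identity equal
$$2^{-2m-1}\binom{2m+1}m(\tilde b+\tilde t)(\tilde b^2-\tilde t^2)^m.$$
Summing the power series of $\Psi_d$ proves the identity.

The argument of $\Psi_d'$ is real or purely imaginary, with squared modulus at most $J/4$. In both cases $\Psi_d'\ge\frac12e^{-J/4}$. Finally, $\tilde b+\tilde t$ has sign $y(x)$ and modulus at least $\frac12e^{-J/4}$. ∎

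**Lemma 8 (Extrapolation).** *There is a polynomial $a$, depending only on $d$ and $J$, such that $\mathbb E_{x'}a(x^Tx')^2\le e^{J/2}(256d/J)^J$ and, for every typical teacher,*
$$\big|\mathbb E_{x'}[a(x^Tx')y(x')]-\Lambda R\big|\le3e^{-J}.$$

*Proof.* Let $\tau_0=\sqrt{J/d}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of the uniform law on $[-\tau_0,\tau_0]$. With Legendre polynomials $P_j$, define the real function
$$\omega:=\sum_{j\le J}(2j+1)\,\Lambda[P_j(\cdot/\tau_0)]\,P_j(\cdot/\tau_0).$$
Then $\langle\omega,P\rangle=\Lambda P$ for all polynomials $P$ of degree at most $J$. Laplace's integral gives $|P_j(\zeta)|\le(2|\zeta|+1)^j$, so
$$\|\omega\|\le(J+1)(8/\tau_0)^J\le(16/\tau_0)^J.$$

By (5), $R$ differs from its degree-$J$ Taylor polynomial by at most $e^{J/4}(|\tau|/64)^J$ when $|\tau|\le32$. Therefore
$$|\langle\omega,R\rangle-\Lambda R|\le e^{J/4}\big[4^{-J}+(\pi/64)^J\big]\le2e^{-J}.$$

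The density $p$ of $\tau$ is at least $\frac14\sqrt d\,\operatorname{sech}^{d-1}\tau$, so $2\tau_0p\ge e^{-J/2}$ on $[-\tau_0,\tau_0]$. Define $a_*(\tanh\tau):=\omega(\tau)/(2\tau_0p(\tau))$ on this interval, and zero elsewhere. Then
$$\mathbb E[a_*\,y(x')]=\langle\omega,R\rangle,\qquad\mathbb Ea_*^2\le e^{J/2}\|\omega\|^2.$$
Let $a$ be the $L^2$ projection of $a_*$ onto polynomials in $x^Tx'$, of degree high enough that the $L^2$ error is at most $e^{-J}$. ∎

**Theorem 3 (The lower bound is attained).** *For the affine teacher and $2\le d\le n\le e^{cd}$, there is a continuous, strictly positive definite dot-product kernel $g$, depending only on $n$ and $d$, with*
$$\varepsilon_g(n)\le Ce^{-c\ell}.$$

*Proof.* For small $c$, the range of $n$ forces both $d$ and $Z:=d/\log n$ to be large. Take $J=\lfloor\ell/2\rfloor$. The claim is trivial if $J<8$. Otherwise,
$$J\log(4000d/J)\le\tfrac\ell2\log(8000Z\log Z)\le\ell\log Z=\log n.$$

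Consider $V:=\frac1n\sum_ia(x^Tx_i)y_i$. Given $x$ and a typical teacher, Lemmas 7 and 8 show that $y(x)V$ has mean at least $e^{-J/2}/8-3e^{-J}\ge e^{-J/2}/16$. By Chebyshev's inequality,
$$\mathbb P[y(x)V\le0]\le256\,e^{3J/2}(256d/J)^J/n\le256\,e^{-J}.$$

It remains to turn this vote into an interpolator. The kernel $g_0(x,x')=(1-\|x-x'\|/\delta)_+^d$ is strictly positive definite (Askey, 1973). Choose $\delta$ so small that two conditions hold:

1. The $n+1$ inputs are $\delta$-separated with probability at least $1-e^{-J}$.
2. The Gegenbauer polynomials up to degree $\deg a$ are positive on the support of $g_0$.

By the second condition, the corresponding Gegenbauer coefficients of $g_0$ are positive. So $g_0/2+\lambda a$ is positive semidefinite for small $\lambda>0$, and $g:=g_0+\lambda a$ is strictly positive definite.

On separated inputs, $G_{XX}=\mathbb I+O(\lambda)$ and $G_{xX}$ has entries $\lambda a(x^Tx_i)$. Hence $G_{xX}G_{XX}^{-1}Y/(n\lambda)\to V$ as $\lambda\to0$. By Fatou's lemma, a small enough $\lambda$ gives risk at most $Ce^{-cJ}$. ∎

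If $n=d^L$ with $1\le L\le C\sqrt d$, then $L\le\ell\le3L$ for large $d$. Also, $\varepsilon_{\rm vote}$ is non-increasing in $n$. So Theorems 2 and 3 give the paper's main conclusion: **for $e^{-\sqrt d}\le\varepsilon\le c$, the best centroidal interpolator needs $d^{\Theta(\log1/\varepsilon)}$ examples to learn the affine teacher to risk $\varepsilon$.**

The constants in Theorem 3 are very poor. Its kernel serves to prove tightness and is not proposed for use.

## 6 Off-the-Shelf Kernels

This section turns to kernels that are not tailored to $n$ and $d$. Call $g(x,x')=\sum_{j\ge0}g_j(x^Tx')^j$ **standard** if its coefficients are fixed, positive and summable. Examples include the Gaussian kernel, the compositional arccosine kernel of a relu network with at least two hidden layers, and the kernel $\frac2\pi\arcsin\frac{1+x^Tx'}2$ from Theorem 1.

The first lemma is due to Ghorbani et al. (2021) and Mei et al. (2022). A derivation for this class of kernels is included for completeness.

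**Lemma 9 (Interpolation is projection).** *Let $g$ be standard, and let $n=\lceil d^\alpha\rceil$ with $J<\alpha<J+1$ for a fixed integer $J$. For uniform inputs and any $\pm1$-valued target $y$, the interpolator differs from the projection of $y$ onto polynomials of degree at most $J$ by $o(1)$ in $L^2$, in probability as $d\to\infty$.*

*Proof.* Write $g=\sum_j\beta_jQ_j$ in Gegenbauer polynomials with $Q_j(1)=1$. Then $\beta_j\ge0$ and $\beta_j\to g_j$. The eigenvalue of $g$ on the $N_j$ spherical harmonics of degree $j$ is $\beta_j/N_j$.

Let $\Phi$ hold the values on $X$ of the $N=O(d^J)$ orthonormal harmonics of degree at most $J$. Its rows have squared norm $N$, so the matrix Chernoff bound gives $\Phi^T\Phi/n\to\mathbb I$. Write $G_{XX}=\Phi D\Phi^T+H$, where $D$ holds the corresponding eigenvalues. Note that $\|D^{-1}\|=o(n)$.

Next, $H\to(\sum_{j>J}g_j)\,\mathbb I$ in operator norm. To see this, split the Taylor series of $g$ after degree $2J+4$. For the polynomial part, use Proposition 3 of Ghorbani et al. (2021): for each fixed $j>\alpha$, the Gram matrix of $Q_j$ tends to $\mathbb I$ in operator norm. The remainder has off-diagonal Gram entries $O((\log d/d)^{J+2})$ with high probability, and eigenvalues $O(d^{-J-2})$. Both are $o(1/n)$.

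The low-degree coefficients of the interpolator are therefore
$$(D^{-1}+\Phi^TH^{-1}\Phi)^{-1}\Phi^TH^{-1}Y=\Phi^TY/n+o(1).$$
The vector $\Phi^TY/n$ estimates those of $y$ with mean squared error at most $N/n\to0$. The high-degree part has squared $L^2$ norm at most
$$\max_{j>J}(\beta_j/N_j)\cdot Y^TG_{XX}^{-1}Y=O(n/d^{J+1})\to0.\qquad∎$$

**Theorem 4 (Standard kernels).** *For the affine teacher, under the conditions of Lemma 9,*
$$\varepsilon_g(n)\to\varepsilon_J:=\mathbb P[(b+t)S_J(b,t)<0],\qquad S_J(b,t):=\sum_{j\le J}c_j(b)h_j(t),$$
*where $b$ and $t$ are independent standard normals. Every $\varepsilon_J$ is positive, and*
$$\liminf_{J\to\infty}J\varepsilon_J\ge\frac1{4\pi}.$$

*Proof.* By rotational symmetry, the projection in Lemma 9 is the projection onto polynomials in $t=w^Tx$. Since $\|w\|^2/d\to1$, the law of $t$ given $w$ tends to $\mathcal N(0,1)$ with all its moments. So the coefficients of the projection tend to those of $S_J(b,\cdot)$. As $S_J\ne0$ almost surely, the risk converges to $\varepsilon_J$.

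Differentiating with (1) gives
$$\partial_bS_J=2\varphi(b)\sum_{j\le J}h_j(-b)h_j(t),\qquad\partial_tS_J=2\varphi(b)\sum_{j<J}h_j(-b)h_j(t).$$
Since $S_J(0,0)=0$, the value on the true boundary is
$$S_J(b,-b)=2\int_0^b\varphi\,h_J^2.$$
This is nonzero for $b\ne0$, so $\varepsilon_J>0$.

Uniformly on compact sets (Szegő, 1975, §8.22),
$$\sqrt{\varphi(t)}\,h_j(t)=\pi^{-1/2}j^{-1/4}\Big[\cos\Big(t\sqrt{j+\tfrac12}-\tfrac{j\pi}2\Big)+o(1)\Big].$$
Fix $b\ne0$. It follows that $S_J(b,-b)\sim b/(\pi\sqrt J)$. Pairing consecutive terms also gives $\varphi(t)\sum_{j<J}h_j(t)^2\sim\sqrt J/\pi$ uniformly on compact sets. By Cauchy–Schwarz, $|\partial_tS_J|\le(2+o(1))\sqrt J/\pi$ whenever $|b+t|\le|b|/J$.

So $S_J$ keeps the sign of $b$ for a distance $(1-o(1))|b|/(2J)$ on both sides of $t=-b$. On one side that sign is wrong. By Fatou's lemma,
$$\liminf_{J\to\infty}J\varepsilon_J\ge\frac12\int|b|\,\varphi(b)^2\,\mathrm db=\frac1{4\pi}.\qquad∎$$

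## 7 Discussion and Future Work

This section draws three suggestions from the results.

### Suggestion #1: Relabel Nonlinearly

Bernstein et al. (2021) liken centre-of-mass labels to self-distillation, label smoothing and mixup. Suppose these techniques are combined with kernel regression, using soft targets and settings chosen without looking at the labels. The result is a weighted vote, however many rounds are run. So is the large-margin limit of an infinitely wide network that regresses to scaled labels. Theorem 2 applies to all of them.

A faithful approximation to the centre-of-mass needs some nonlinearity in $Y$. Hard pseudo-labels, a fitted threshold and a learned kernel all fall outside the theorem. It would be useful to know which of them suffices for every GP.

### Suggestion #2: Design Kernels for the Sign

With $d^{J+1/2}$ examples, a standard kernel recovers the best degree-$J$ fit in square loss, and its risk is at least of order $1/J$. The kernel of Theorem 3 aims only at the sign and attains $O(e^{-cJ})$. So the choice of kernel matters greatly, even though it cannot replace better labels. Finding a practical kernel with this behaviour is open.

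### Suggestion #3: Find the Worst Teacher

Over all GPs, the exponent of the overhead in Theorem 1 is $O(1/\eta^2)$. Theorem 2 shows that it is $\Omega(\log1/\eta)$ for every choice of kernel, and Theorem 4 shows that it is $\Omega(1/\eta)$ for the arcsine kernel. This paper closes the gap only for the affine teacher with the best kernel. The worst case over teachers is open, as is the comparison of the two interpolators when the teacher is a deep relu network.

## 8 Conclusion

This paper has compared two ways of summarising a GP classifier, on data drawn from that same GP. Interpolating binary labels with a suitable kernel always comes within a factor of four of the Bayes risk, plus a fixed tolerance, at polynomial cost. But the degree of the polynomial cannot stay bounded as the tolerance shrinks. For a random halfspace with an offset, the best kernel needs $d^{\Theta(\log1/\varepsilon)}$ examples, where centre-of-mass labels need $O(d/\varepsilon)$.
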